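# A Barrier for Spin Glasses that Survives Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination optimizes and samples the sparse Ising $k$-spin glass (Max-$k$-XORSAT) far beyond the shattering and overlap gap barriers, which constrain only stable algorithms. We prove an unconditional barrier that constrains Gaussian elimination as well. It applies to every algorithm whose output is a bounded-degree polynomial over $\mathbb F_2$ in the clause signs, with unlimited preprocessing of the hypergraph. This class covers Prange's algorithm, local algorithms, and bounded alternations of linear algebra with bounded fan-in computation. On Erdős–Rényi hypergraphs of average degree $D\ge k$, such an algorithm satisfies a fraction $\frac12+(1+\varepsilon)\frac{k}{2D}+O_\varepsilon\big(\frac{\ln k}{\sqrt D}\big)$ of the clauses only with exponentially small probability. For $D=\alpha k$ with $\alpha>1$, the Gibbs sampling threshold of the class therefore tends to $\tanh^{-1}(1/\alpha)$ as $k\to\infty$. This is the inverse temperature that Zhou, Shutty, Sellke and Jordan reached with Prange's algorithm and with Decoded Quantum Interferometry. For dense random linear systems, Prange's algorithm is optimal in the class at every rate.

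## 1 Introduction

Most rigorous evidence that random optimization problems are hard comes from the geometry of their near-optimal solutions. The overlap gap property rules out local algorithms [GS14, CGPR19], low-degree real polynomials [GJW24] and Lipschitz algorithms [HS22]. Shattering plays the same role for sampling. All these arguments require the algorithm to be stable: a small change to the input must move the output only slightly.

Gaussian elimination is not stable, and Zhou, Shutty, Sellke and Jordan [ZSSJ26] showed that this matters even for frustrated systems at positive temperature. They studied the Ising $k$-spin glass on a random hypergraph of average degree $D$. For large $k$, stable samplers already fail just above the inverse temperature $\sqrt{2\ln k/D}$. Yet a variant of Prange's algorithm [Pra62] samples until $\tanh\beta\approx k/D$. So does Decoded Quantum Interferometry (DQI) [JSW+25] with the decoder of [CT23]. When $D$ is proportional to $k$, the first threshold tends to zero and the second does not. The authors asked for a theory of average-case hardness that is not limited to stable algorithms.

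The question also bears on quantum advantage. DQI reaches the tree reconstruction threshold [JNZ26], and on regular instances it cannot pass that threshold with local decoders [ACF+26]. The nonlocal decoders of [CT23, SMR+26] use Gaussian elimination, and each has been matched by a variant of Prange's algorithm. Stability arguments give no upper bound on what such variants can achieve.

We give such a bound. Fix the hypergraph and the random seed, and regard the output of an algorithm as a function of the clause signs. Prange's algorithm is then an affine map over $\mathbb F_2$. A local algorithm is also a low-degree polynomial map over $\mathbb F_2$, since each output bit reads few signs. We show that no polynomial map of bounded degree improves on Prange's algorithm by more than a term that is within a logarithmic factor of what local algorithms gain on their own. The bound does not depend on the degree.

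In place of a path or tree of slightly perturbed instances, we use an affine subspace of instances, whose sign vectors are pairwise independent. On it, a polynomial algorithm produces solutions that form a Reed–Muller codeword in every coordinate. We prove that good solutions cannot be arranged in this way. Higher-order Fourier analysis first writes each spin as a function of a few uniform bits, which are correlated across a clause only through linear relations. Randomness of the hypergraph then forces every subsystem to have no more relations than unknowns. Finally, an entropy argument converts this count into a bound on the energy.

The closest earlier result that we know is due to Briët, Buhrman, Castro-Silva and Neumann [BBCN24]. They use higher-order Fourier analysis to show that the same class of maps cannot decode any code from constant-rate noise. Their problem is planted and the class fails at every noise level. Ours is unplanted and the class succeeds up to a nontrivial threshold. Other hardness results motivated by DQI concern worst-case instances [KSE26] or oracle models [KGJ+26].

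Several ingredients of the proof are borrowed. Regularizing families of polynomials goes back to [GT09, KL08], and we rely on the inverse theorem of Tao and Ziegler [TZ12]. That biased polynomials have short descriptions is the idea behind [KLP12]. Our first-moment lemma is a version of the entropy inequalities in [BS18, MRR+20]. Deducing an entropy inequality from dimension counts on subspaces follows the pattern of the Brascamp–Lieb theory [BCCT08].

## 2 Main Results

**Definition 2.1 (Ensemble).** Fix $k\ge3$ and $D\ge k$. Put $R=k/D$ and $M=\lfloor N/R\rfloor$. The $M$ clauses are independent uniform $k$-subsets of $[N]$, with incidence matrix $B\in\mathbb F_2^{M\times N}$. The vector $v\in\mathbb F_2^M$ is uniform and independent of $B$. For $x\in\mathbb F_2^N$ write $z_j=(-1)^{x_j}$ and $J_a=(-1)^{v_a}$. The *value* of $x$ is
$$\operatorname{val}(x;B,v)=\frac1M\sum_a J_a\prod_{j\in a}z_j .$$
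The Gibbs measure is $\mu_\beta(x)\propto\exp(\beta M\operatorname{val}(x;B,v))$.

An assignment of value $\theta$ satisfies a fraction $(1+\theta)/2$ of the clauses.

**Definition 2.2 ($\mathbb F_2$-degree).** An algorithm $\mathcal A(B,v,\omega)\in\mathbb F_2^N$, with a seed $\omega$ independent of $(B,v)$, has *$\mathbb F_2$-degree at most $d$* if, for all fixed $B$ and $\omega$, every output bit is a polynomial of degree at most $d$ in $v$ over $\mathbb F_2$. Its dependence on $B$ and $\omega$ is unrestricted.

**Remark 2.3 (What the class contains).** Solving a subsystem of $Bx=v$ selected from $(B,\omega)$ has degree one. More generally, the class contains all bounded-depth circuits made of bounded fan-in gates and unbounded fan-in parity gates, wired according to $(B,\omega)$. It thus allows any fixed number of alternations between linear algebra and bounded fan-in steps, such as greedy flips after Prange's algorithm [SMR+26].

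A local algorithm of fixed radius has degree at most $d$ once we set to zero the outputs whose neighborhoods contain more than $d$ clauses. The resulting change in expected value vanishes as $d\to\infty$. The class does not cover an unbounded number of rounds, or general elimination with pivots chosen from $v$.

For $\varepsilon>0$ let
$$\theta_\varepsilon(k,D)=(1+\varepsilon)\frac kD+C_\varepsilon\frac{\ln k}{\sqrt D},$$
where $C_\varepsilon$ depends only on $\varepsilon$ and is specified in Section 3.3.

**Theorem 2.4 (Optimization).** For all $\varepsilon>0$, $k\ge3$, $D\ge k$ and $d\ge1$ there is $c>0$ such that, for large $N$, every algorithm of $\mathbb F_2$-degree at most $d$ satisfies
$$\mathbb P\big[\operatorname{val}(\mathcal A(B,v,\omega);B,v)\ge\theta_\varepsilon(k,D)\big]\le e^{-cN}.$$

By a union bound, the barrier also holds for the best of $e^{o(N)}$ such algorithms. In particular it survives $o(N)$ bits of arbitrary advice about the whole instance.

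For sampling we use the normalized Wasserstein distance $W_1$, the infimum of $\frac1N\mathbb E\|z-z'\|_1$ over couplings. Failure in $W_1$ implies failure in total variation.

**Theorem 2.5 (Sampling).** Fix $\alpha>1$. Let $0<\varepsilon\le\varepsilon_0(\alpha)$, $k\ge k_0(\alpha,\varepsilon)$ and $D\ge\alpha k$. If $\tanh\beta>\theta_\varepsilon(k,D)$, then there is $\eta>0$ such that every sequence of algorithms of bounded $\mathbb F_2$-degree satisfies
$$\liminf_{N\to\infty}\mathbb E\,W_1\big(\operatorname{Law}(\mathcal A\mid B,v),\,\mu_\beta\big)\ge\eta .$$

Both theorems are asymptotically sharp. The sampler of [ZSSJ26, Proposition B.2] has degree one. Its expected total variation error vanishes whenever $\tanh\beta<K_*(k)/D$, where $K_*(k)/k\to1$ [ZSSJ26, Lemma 3.3]. Let $\beta_\oplus(k,D)$ be the supremum of the inverse temperatures that bounded-degree algorithms can sample with vanishing error. Then, as $k\to\infty$,
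$$\tanh\beta_\oplus(k,D)=(1+o(1))\frac kD\qquad\text{whenever}\qquad \alpha k\le D=o\big(k^2/\ln^2k\big).$$
In this range the best value attainable in the class is also $(1+o(1))k/D$. Assignments of the larger value $(1-o(1))\sqrt{2^{k/D}-1}$ exist, by Lemma 3.1.

Both theorems follow from a geometric statement that takes the place of the overlap gap property.

**Theorem 2.6 (No polynomial cube of good solutions).** For all $\varepsilon,k,D,d$ as in Theorem 2.4 there are $n\in\mathbb N$ and $c>0$ such that the following holds for large $N$. Let $v:\mathbb F_2^n\to\mathbb F_2^M$ be a uniformly random affine map, independent of $B$. With probability at least $1-e^{-cN}$, no map $x:\mathbb F_2^n\to\mathbb F_2^N$ of degree at most $d$ satisfies
$$\operatorname{val}(x(u);B,v(u))\ge\theta_\varepsilon(k,D)\qquad\text{for all }u\in\mathbb F_2^n .$$

For dense systems the second term of $\theta_\varepsilon$ disappears. The proof, in Appendix A, is much shorter and can be read directly after Section 4.1.

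**Theorem 2.7 (Dense systems).** Fix $R\in(0,1)$, let $M=\lceil N/R\rceil$, and let $B$ be uniform in $\mathbb F_2^{M\times N}$. Then Theorems 2.4 and 2.6 hold with $R+\varepsilon$ in place of $\theta_\varepsilon(k,D)$.

We leave three questions open.

1. Can the degree grow at an explicit rate? Our argument passes to subsequences and gives no estimate of $c$ in terms of $d$.
2. Can $\ln k/\sqrt D$ be replaced by $\sqrt{\ln k/D}$? The latter is the scale of the barriers for stable algorithms [AGL25, ZSSJ26]. The difference matters only when $D\gtrsim k^2/\ln^2k$.
3. Can DQI with an efficient decoder pass $\theta_\varepsilon$? By Theorem 2.4, it would then provably outperform this entire classical class.

## 3 From Cubes of Instances to Hardness

We write $\operatorname{avg}_a$ and $\operatorname{avg}_j$ for averages over clauses and vertices. Entropy $\mathsf H$, binary entropy $h_2$ and relative entropy $\operatorname{KL}$ are in nats.

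### 3.1 Optimization

We use the cube lemma. If a subset of an affine space over $\mathbb F_2$ has density $p$, then it contains the image of a random affine map from $\mathbb F_2^n$ with probability at least $p^{2^n}$. This follows from $n$ applications of Cauchy–Schwarz. In particular, sets of density bounded below, in spaces of growing dimension, contain affine subspaces of growing dimension.

*Proof of Theorem 2.4 from Theorem 2.6.* Let $p(B)$ be the largest fraction of sign vectors on which one map of degree at most $d$ attains value at least $\theta_\varepsilon$. Composing that map with an affine map keeps the degree at most $d$. The cube lemma and Theorem 2.6 give $\mathbb E\,p(B)^{2^n}\le e^{-cN}$. By Jensen's inequality, $\mathbb E\,p(B)\le e^{-cN/2^n}$. ∎

### 3.2 Sampling

Let $\mathcal I(q)=\ln2-h_2(\frac{1-q}2)$, so that $\mathcal I(q)\ge q^2/2$. Define $\theta_0>0$ by $\ln(1+\theta_0^2)=R\,\mathcal I(1-k^{-1/2})$.

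**Lemma 3.1.** For large $k$ and $0<\tanh\beta<\theta_0$, the expected value of a Gibbs sample tends to $\tanh\beta$.

*Proof.* The partition function has mean $\mathbb EZ=2^N\cosh^M\beta$. Grouping pairs of assignments by their overlap, as in [ZSSJ26, Section 5.1], gives
$$\frac1N\ln\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\max_{0\le q\le1}\Big[\tfrac1R\ln(1+q^k\tanh^2\beta)-\mathcal I(q)\Big]+o(1).$$
For $q\ge1-k^{-1/2}$ the bracket is nonpositive by the choice of $\theta_0$. For smaller $q$, use $\theta_0^2\le2^R-1\le R$ to bound its first term by $q^k\le q^2/2$. So the maximum is zero.

Paley–Zygmund now gives $\mathbb P[Z\ge\mathbb EZ/2]\ge e^{-o(N)}$. By bounded differences, deviations of order $N$ in $\ln Z$ have probability $e^{-\Omega(N)}$. Hence $\frac1N\mathbb E\ln Z\to\ln2+\frac1R\ln\cosh\beta$. These functions of $\beta$ are convex, so their derivatives converge too, which is the claim. ∎

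*Proof of Theorem 2.5.* As $k\to\infty$, uniformly in $R\in(0,1/\alpha]$,
$$\theta_0^2/R=(2^R-1)/R+o(1),\qquad \theta_\varepsilon^2/R=(1+\varepsilon)^2R+o(1).$$
The function $2^R-1-R^2$ is strictly concave on $[0,1]$ and vanishes at both ends. So $(2^R-1)/R-R$ is bounded away from zero on $(0,1/\alpha]$. Therefore $\theta_\varepsilon<\theta_0$ for small $\varepsilon$ and large $k$.

Choose $\beta'\le\beta$ with $\theta_\varepsilon<\tanh\beta'<\theta_0$. The expected Gibbs value is nondecreasing in the inverse temperature, so at $\beta$ it is at least $\tanh\beta'-o(1)$. By Theorem 2.4, the algorithm has expected value at most $\theta_\varepsilon+o(1)$. Finally,
$$|\operatorname{val}(x)-\operatorname{val}(x')|\le\frac2M\sum_{j:\,x_j\ne x_j'}\deg(j).$$
The degrees have bounded second moment. By Cauchy–Schwarz, the two expected values differ by at most $O_{k,D}(\sqrt{\mathbb EW_1})$. This bounds $\mathbb EW_1$ from below, independently of $d$. ∎

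### 3.3 Typical Cubes and Layered Models

From now on $v$ is an affine map on $\mathbb F_2^n$, so each clause carries an affine function $v_a:\mathbb F_2^n\to\mathbb F_2$. Order the vertices of each clause at random.

A *labeling* is a map $\psi$ from $[N]$ to a finite alphabet, and $\psi(a)$ is the tuple of labels on clause $a$. Let $\pi_\psi$ be the law of the label of a uniform vertex. Let $P_\psi$ be the law of $(v_a,\psi(a))$ for a uniform clause $a$. Let $Q_\psi$ be the law of a uniform affine function together with $k$ independent samples from $\pi_\psi$.

Call $(B,v)$ *$n$-typical* if $N\ge n$ and every labeling with at most $n$ labels satisfies
$$\operatorname{KL}(P_\psi\|Q_\psi)\le R\,\mathsf H(\pi_\psi)+1/n.$$
By the variational formula for relative entropy, every real function $S$ then satisfies
$$\operatorname{avg}_a S(v_a,\psi(a))\le R\,\mathsf H(\pi_\psi)+\ln\mathbb E_{Q_\psi}e^{S}+1/n.\tag{3.1}$$
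Both $\psi$ and $S$ may depend on $(B,v)$.

**Lemma 3.2.** For fixed $n$, the pair $(B,v)$ is $n$-typical with probability $1-e^{-\Omega(N)}$.

*Proof.* First draw the $kM$ clause entries independently. For fixed $\psi$, the law $P_\psi$ is then the empirical law of $M$ independent samples from $Q_\psi$. The method of types gives $\mathbb P[\operatorname{KL}\ge t]\le N^{O(1)}e^{-Mt}$. There are $N^{O(1)}$ possible laws $\pi$, and each arises from at most $e^{N\mathsf H(\pi)}$ labelings. Since $MR\ge N-1$, the total failure probability is at most $N^{O(1)}e^{-M/n}$. Our ensemble is obtained by conditioning on the event that no clause repeats a vertex, which has probability bounded below. ∎

In the rest of the proof, $k,D,d$ are fixed and we consider a sequence of $n$-typical pairs with $n\to\infty$. All $o(1)$ terms refer to this limit.

**Definition 3.3 (Layered model).** A *layered model* over such a sequence consists of the following data for each $n$.

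- An affine subspace $U\subseteq\mathbb F_2^n$, with $\dim U\to\infty$. We draw $u$ uniformly from $U$ and put $J_a=(-1)^{v_a(u)}$.
- For each vertex $j$ and each *level* $i\in[d]$, a vector $b_j^i$ of bits that are functions of $u$. The vector $b_j=(b_j^1,\dots,b_j^d)$ has at most $K$ bits, with $K$ independent of $n$.
- For each vertex, a spin $z_j=F_j(b_j)\in\{\pm1\}$.
- For each clause and level, a subspace of *relations* $\mathcal R_a^i\subseteq V_a^i:=\bigoplus_{j\in a}V_j^i$. Here $V_j^i$ is the space of formal linear forms in the bits $b_j^i$.

Write $b_a=(b_j)_{j\in a}$, and $b_a^{<i}$ for its bits of level below $i$. We require three properties, with uniform error terms.

- **L1 (Most vertices are independent).** For all but an $o(1)$ fraction of pairs $j,j'$, the law of $(b_j,b_{j'})$ is $o(1)$-close to uniform.
- **L2 (Only relations are biased).** For each $a$, the law of $(J_a,b_a)$ is $o(1)$-close to a law $\mathbb P_a$ with two features. Each $b_j$ is uniform. Each form in $V_a^i\setminus\mathcal R_a^i$ is unbiased given $(J_a,b_a^{<i})$.
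- **L3 (No more relations than unknowns).** For each level $i$ and all subspaces $Y_j\subseteq V_j^i$,
$$\operatorname{avg}_a\dim\Big(\mathcal R_a^i\cap\bigoplus_{j\in a}Y_j\Big)\le R\operatorname{avg}_j\dim Y_j+o(1).$$

The *value* of the model is $\operatorname{avg}_a\mathbb E\big[J_a\prod_{j\in a}z_j\big]$.

For Prange's algorithm, one should think of each variable as one bit and each solved equation as one relation. For a local algorithm, the bits of a vertex are the signs it reads, and the relations say that neighbors read the same signs.

**Proposition 3.4.** Suppose each pair in the sequence admits a map $x$ of degree at most $d$ with $\operatorname{val}(x(u);B,v(u))\ge\theta$ for all $u$. For every $\eta>0$, some subsequence carries a layered model of value at least $\theta-\eta$.

**Proposition 3.5.** Let $0<\varepsilon\le1/20$ and $\Lambda=10^3\varepsilon^{-4}$. Every layered model has value at most
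$$(1+9\varepsilon)R+\frac{1+\sqrt{2\Lambda}\,\ln k}{\sqrt D}+o(1).$$

We prove these in Sections 4 and 5.

*Proof of Theorem 2.6.* Apply Proposition 3.5 with $\min(\varepsilon/9,1/20)$, and set $C_\varepsilon=2+\sqrt{2\Lambda}$ for the resulting $\Lambda$. Then $\theta_\varepsilon$ exceeds the limiting bound in that proposition by at least $D^{-1/2}$. Suppose that for every $n$ some $n$-typical pair admitted a map as in the theorem. Proposition 3.4 with $\eta<D^{-1/2}$ would then contradict Proposition 3.5. So for some $n$ no $n$-typical pair admits one, and Lemma 3.2 finishes the proof. ∎

## 4 Linear Structure in Polynomial Algorithms

This section proves Proposition 3.4.

### 4.1 Nonclassical Polynomials

Let $U$ be an affine space over $\mathbb F_2$. Write $\partial_yP(u)=P(u+y)-P(u)$ and $e(t)=e^{2\pi\sqrt{-1}\,t}$. Let $\operatorname{Poly}_i(U)$ be the group of maps $P:U\to2^{-i}\mathbb Z/\mathbb Z$ whose differences of order $i+1$ all vanish. Up to additive constants, these are the nonclassical polynomials of degree at most $i$. If $f$ is an ordinary polynomial of degree at most $i\ge1$, then $f/2\in\operatorname{Poly}_i$.

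The classification in [TZ12, Lemma 1.7] gives
$$2\operatorname{Poly}_i\subseteq\operatorname{Poly}_{i-1},\qquad \ln|\operatorname{Poly}_i(\mathbb F_2^t)|=O_i(t^i).$$
For $P\in\operatorname{Poly}_i$, the difference $\partial_{y_1}\cdots\partial_{y_i}P$ does not depend on $u$. It is multilinear in $y_1,\dots,y_i$, with values in $\frac12\mathbb Z/\mathbb Z\cong\mathbb F_2$. The Gowers $U^i$ norm of $e(P)$ is
$$\|P\|_i=\big(\mathbb E_y\,e(\partial_{y_1}\cdots\partial_{y_i}P)\big)^{1/2^i}.$$
It satisfies $|\mathbb E\,e(P+Q)|\le\|P\|_i$ for every $Q\in\operatorname{Poly}_{i-1}$.

The *rank* of $P\in\operatorname{Poly}_i$ is the least $r$ such that $P$ is a function of $r$ members of $\operatorname{Poly}_{i-1}$. For $i=1$, constants have rank zero and everything else has infinite rank.

**Theorem 4.1 (Tao and Ziegler [TZ12, Theorem 1.20]).** For all $i\ge1$ and $\delta>0$ there is $r$, independent of $U$, such that every $P\in\operatorname{Poly}_i(U)$ with $\|P\|_i\ge\delta$ has rank at most $r$.

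We record polynomials by arrays of top derivatives. Given directions $y=(y_{p,s})_{p\le i,\,s\le\ell}$, define
$$\Gamma_y(P)=\big(\partial_{y_{1,s_1}}\cdots\partial_{y_{i,s_i}}P\big)_{\mathbf s\in[\ell]^i}\in\mathbb F_2^{\ell^i}.$$
The map $\Gamma_y$ is additive on $\operatorname{Poly}_i$ and vanishes on $\operatorname{Poly}_{i-1}$.

**Lemma 4.2.**

(a) For all $i,r,\ell$ there is a set $\mathcal L\subseteq\mathbb F_2^{\ell^i}$, with $\ln|\mathcal L|=O_{i,r}(\ell^{i-1})$, that contains $\Gamma_y(P)$ for every $y$ and every $P$ of rank at most $r$.

(b) Suppose every nonempty sum of distinct members of $P_1,\dots,P_t\in\operatorname{Poly}_i$ has $\|\cdot\|_i\le\delta$. For uniform $y$, every nontrivial Fourier coefficient of the law of $(\Gamma_y(P_1),\dots,\Gamma_y(P_t))$ has modulus at most $\delta$.

*Proof.* (a) Pull $P$ back to $\mathbb F_2^{i\ell}$ along an affine map with directions $y$. The pullback determines $\Gamma_y(P)$. It is one of $O_{i,r}(1)$ functions applied to $r$ members of $\operatorname{Poly}_{i-1}(\mathbb F_2^{i\ell})$.

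(b) The coefficient is $\mathbb E_y\prod_{\mathbf s}e(\partial_{y_{1,s_1}}\cdots\partial_{y_{i,s_i}}P^{\mathbf s})$, where each $P^{\mathbf s}$ is a sum of distinct members. Choose $\mathbf s$ whose sum is nonempty, and fix all directions except $y_{1,s_1},\dots,y_{i,s_i}$. Every other factor omits at least one of these $i$ variables. Applying Cauchy–Schwarz once in each variable removes those factors. By multilinearity, the resulting bound is $\|P^{\mathbf s}\|_i$. ∎

### 4.2 Regularization

We want to express each $x_j$ through polynomials of high rank that few other vertices share. Since all points of the cube are good, we may pass to any affine subspace. We use this freedom to make widely shared polynomials constant.

A *presentation* consists of a subsequence of $n$, affine subspaces $U$ with $\dim U\to\infty$, and, for each vertex $j$ and level $i\in[d]$, a list of members of $\operatorname{Poly}_i(U)$. We require:

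- the lengths of the lists are bounded uniformly in $n$ and $j$;
- on $U$, the bit $x_j$ is a function of the lists of $j$;
- for each listed $P$, the double $2P$ is a function of the lower-level lists of the same vertex.

Placing $x_j/2$ at level $d$ gives one presentation.

An *$i$-refinement* is a presentation obtained by passing to a subsequence, restricting to smaller subspaces, deleting members of the level-$i$ lists, and changing the lower lists arbitrarily. Let $\kappa_i$ be the limit superior of the average length of the level-$i$ lists.

Fix a small $\eta'>0$. For $i=d,d-1,\dots,1$ in turn, pass to an $i$-refinement whose $\kappa_i$ is within $\eta'$ of the infimum over all $i$-refinements. A refinement at a lower level is also an $i$-refinement, and $i$-refinements compose. So for every $i$, no $i$-refinement of the final presentation lowers $\kappa_i$ by more than $\eta'$.

Given a $0/1$ vector $c$ indexed by level-$i$ list members, let $P_c$ be the sum of the selected members. For $T\in\operatorname{Poly}_i(U)$, let $\mathcal N_i(T,r)$ be the set of vertices whose level-$i$ list has some $c\ne0$ with $\operatorname{rank}(P_c-T)\le r$.

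**Lemma 4.3.** For fixed $i$ and $r$, any $r$ sets $\mathcal N_i(T_1,r),\dots,\mathcal N_i(T_r,r)$ cover at most $(\eta'+o(1))N$ vertices.

*Proof.* Suppose that along a subsequence they cover at least $(\eta'+\delta)N$ vertices, with $\delta>0$. The tuple $(T_1,\dots,T_r)$ takes at most $2^{ir}$ values. By the cube lemma, it is constant on affine subspaces of growing dimension. Restrict to these.

Each covered vertex now has some $P_c$, with $c\neq0$, that is a function of $r$ members of $\operatorname{Poly}_{i-1}$. Add those members at level $i-1$, and add their successive doubles at the levels below. (When $i=1$, nothing needs to be added.) Any one member selected by $c$ is now determined by the other members of level at most $i$, so we can delete it. This $i$-refinement lowers $\kappa_i$ by at least $\eta'+\delta$, a contradiction. ∎

Choose $r_n\to\infty$ so slowly that, at every level, any $r_n$ sets $\mathcal N_i(T,r_n)$ cover at most $2\eta'N$ vertices. At each level take $T_1=0$, and then choose $T_2,\dots,T_{r_n}$ greedily, each covering as many new vertices as possible. After this, no set $\mathcal N_i(T,r_n)$ contains more than $N/(r_n-1)$ uncovered vertices.

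Discard all covered vertices, by emptying their lists and setting $x_j=0$. Two properties then hold at every level.

- **G1.** For each vertex and each $c\ne0$, the rank of $P_c$ exceeds $r_n$.
- **G2.** For every $T$, the set $\mathcal N_i(T,r_n)$ has at most $N/(r_n-1)$ vertices.

At most $2d\eta'N$ vertices were discarded. Apply (3.1) to the labeling that marks them, with $S$ the indicator that a clause meets a marked vertex. The fraction of affected clauses is at most $R\,h_2(2d\eta')+4dk\eta'+o(1)$. For small $\eta'$ and large $n$, the value therefore remains at least $\theta-\eta$ at every point of $U$.

### 4.3 Bits and Relations

Regard each listed polynomial $P$ as taking values in $[0,1)$. Its *bit* is its first binary digit $\lfloor2P\rfloor$. Let $b_j^i$ collect the bits of the level-$i$ list of $j$, and let $K$ bound the number of bits per vertex.

A polynomial $P$ is determined by its bit and by $2P \bmod 1$. By induction on the level, the bits of a vertex up to level $i$ determine its polynomials up to level $i$. Hence $z_j=(-1)^{x_j}$ equals $F_j(b_j)$ for some function $F_j$.

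Identify a linear form in level-$i$ bits with its coefficient vector $c$. Then $(-1)^{c\cdot b^i}$ equals $e(P_c)$ times a unimodular function of the lower-level polynomials of the vertices involved. A bounded function of $O(1)$ members of $\operatorname{Poly}_{i-1}$ expands into $O(1)$ phases $e(Q)$ with $Q\in\operatorname{Poly}_{i-1}$. So Theorem 4.1 gives:

$(*)$ *If $\operatorname{rank}P_c\to\infty$, then $(-1)^{c\cdot b^i}$ has correlation $o(1)$ with every bounded function of $O(1)$ members of $\operatorname{Poly}_{i-1}$.*

**Proof of L1.** Fix $j'$, and apply G2 with $T=-P_{c'}$ for each of the boundedly many vectors $c'$ belonging to $j'$. Together with G1, this shows that for all but $o(N)$ vertices $j$, every nonzero form of one level in the bits of $j$ and $j'$ has rank above $r_n$. Apply $(*)$ at the highest level present in a nontrivial character of $(b_j,b_{j'})$. Every such character has mean $o(1)$. ∎

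We next define the relations. Bits of level one are affine functions on $U$. Let $\mathcal R_a^1$ consist of the forms that, as functions on $U$, lie in the span of $1$ and $v_a$. For $i\ge2$, let $\mathcal R_a^i$ be the span of all $c\in V_a^i$ with $\operatorname{rank}P_c\le\tau$. Here $\tau=\tau_n\to\infty$ slowly, at a rate fixed in Section 4.4.

The polynomials $P_{c+c'}$ and $P_c+P_{c'}$ differ by a member of $\operatorname{Poly}_{i-1}$. So for $i\ge2$, every $c\in\mathcal R_a^i$ has $\operatorname{rank}P_c\le kK\tau+1$. We require $kK\tau_n+1\le r_n$. Then G1 gives $\mathcal R_a^i\cap V_j^i=0$ for $i\ge2$.

**Proof of L2.** Construct $\mathbb P_a$ level by level. Give $(J_a,b_a^1)$ its true law. An affine function outside the span of $1$ and $v_a$ is exactly unbiased given $v_a$. Each $b_j^1$ is exactly uniform by G1.

For $i\ge2$, draw $b_a^i$ from its true conditional law given $(J_a,b_a^{<i})$, using the uniform law if the condition has probability zero. Then add an independent uniform vector from the annihilator of $\mathcal R_a^i$. This keeps the conditional Fourier coefficients on $\mathcal R_a^i$ and sets the others to zero.

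Since $v_a/2\in\operatorname{Poly}_{i-1}$, statement $(*)$ shows that the removed coefficients have expected modulus $o(1)$. So the joint law changes by $o(1)$. Since $\mathcal R_a^i\cap V_j^i=0$, each $b_j^i$ is uniform given the lower levels. ∎

### 4.4 Counting Relations

**Proof of L3.** First fix $\tau$ and an integer $\ell$. Take any subspaces $Y_j\subseteq V_j^i$ and choose a basis of each. For directions $y$, label vertex $j$ by $\dim Y_j$ and by the arrays $\Gamma_y(P_c)$ for $c$ in its basis. This labeling $\psi$ has boundedly many labels, and
$$\mathsf H(\pi_\psi)\le \ell^i\ln2\cdot\operatorname{avg}_j\dim Y_j+\ln(K+1).$$

Let $y$ be uniform. Combine Lemma 4.2(b), Theorem 4.1 and the rank bound in the proof of L1. They show that, for all but an $o(1)$ fraction of pairs of vertices, the arrays are jointly $o(1)$-close to uniform. By Chebyshev's inequality, we can fix $y$ so that $\pi_\psi$ is $o(1)$-close to a law whose arrays are uniform given the dimension.

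The labels on a clause specify a linear map $A$ from a space of dimension at most $kK$ to $\mathbb F_2^{\ell^i}$. On an actual clause this map is $c\mapsto\Gamma_y(P_c)$, defined on $\bigoplus_{j\in a}Y_j$. It sends every relation into a small set $\mathcal L$. For $i=1$ take $\mathcal L=\{0,\Gamma_y(v_a/2)\}$. For $i\ge2$ take the set of Lemma 4.2(a) with $r=kK\tau+1$.

Put $\hat\rho=\dim\operatorname{span}A^{-1}(\mathcal L)$. It is at least the dimension on the left side of L3. If $A$ is uniform, a union bound over tuples of independent vectors gives
$$\mathbb P[\hat\rho\ge t]\le\big(2^{kK}|\mathcal L|\,2^{-\ell^i}\big)^t .$$
Hence $\ln\mathbb E_{Q_\psi}2^{\ell^i\hat\rho}\le O(\ell^{i-1})+o(1)$, where the implied constant depends only on $k,K,d,\tau$. Applying (3.1) with $S=\hat\rho\,\ell^i\ln2$ gives
$$\operatorname{avg}_a\hat\rho\le R\operatorname{avg}_j\dim Y_j+O(1/\ell)+o(1).$$
This is uniform in the subspaces, and $\ell$ is arbitrary. So L3 holds for each fixed $\tau$, and therefore for $\tau_n\to\infty$ slowly enough. ∎

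This completes the proof of Proposition 3.4.

## 5 The Value of a Layered Model

This section proves Proposition 3.5. We charge a price $\lambda$ for revealing one linear form, and reveal at each vertex the forms that are worth their price in information about the spin. The information left unrevealed contributes the term of order $\ln k/\sqrt D$. The revealed information contributes the Prange term $R$.

Quantities attached to one vertex are computed with $b_j$ exactly uniform. Quantities attached to a clause are computed under $\mathbb P_a$, with expectation $\mathbb E_a$. We use the following consequence of L2.

**Freshness.** *Let $W'\subseteq W\subseteq V_a^i$ satisfy $\mathcal R_a^i\cap W\subseteq W'$. Given $J_a$, $b_a^{<i}$ and the values of the forms in $W'$, the values of the forms in $W$ are uniform among all consistent choices.*

Indeed, given $(J_a,b_a^{<i})$, the law of the values on $W$ has Fourier support in $W'$. Its density thus depends only on the values on $W'$.

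### 5.1 Pricing Linear Forms

For a subspace $Y\subseteq V_j^i$, let
$$h_j(Y)=\mathsf H(z_j\mid b_j^{<i},Y),\qquad m_j(Y)=\mathbb E[z_j\mid b_j^{<i},Y].$$
Conditioning on $Y$ means conditioning on the values of its forms. For $\lambda\ge0$ define
$$\Phi_j^i(\lambda)=\min_{Y\subseteq V_j^i}\big[h_j(Y)+\lambda\dim Y\big],\qquad \Phi^i=\operatorname{avg}_j\Phi_j^i .$$
These functions are continuous, nondecreasing and piecewise linear. We have $\Phi_j^i(0)=\mathsf H(z_j\mid b_j^{\le i})$. For $\lambda\ge1$ the only minimizer is $Y=0$, so $\Phi_j^i(\lambda)=\mathsf H(z_j\mid b_j^{<i})$. In particular, $\Phi^i(0)=\Phi^{i+1}(1)$ for $i<d$, and $\Phi^d(0)=0$.

**Lemma 5.1.** There is a largest minimizer $Y_j(\lambda)=Y_j^i(\lambda)$, and it grows as $\lambda$ decreases. For $\lambda_0>0$ and every subspace $L\subseteq V_j^i$,
$$\int_0^{\lambda_0}\dim Y_j(\lambda)\,d\lambda=\Phi_j^i(\lambda_0)-\Phi_j^i(0),\tag{5.1}$$
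$$\int_{\lambda_0}^\infty h_j(Y_j(\lambda))\,\frac{d\lambda}{\lambda^2}=\frac{\Phi_j^i(\lambda_0)}{\lambda_0},\tag{5.2}$$
$$\int_{\lambda_0}^\infty\big[h_j(Y_j(\lambda))-h_j(Y_j(\lambda)+L)\big]\frac{d\lambda}{\lambda^2}\le\dim L.\tag{5.3}$$

*Proof.* Since $h_j(Y)=\mathsf H(z_j,Y\mid b_j^{<i})-\ln2\cdot\dim Y$, the function $f_\lambda(Y)=h_j(Y)+\lambda\dim Y$ is submodular on subspaces. Let $Y$ minimize $f_\lambda$ and let $\lambda'\le\lambda$. For every $Y'$,
$$f_{\lambda'}(Y+Y')-f_{\lambda'}(Y')\le f_{\lambda'}(Y)-f_{\lambda'}(Y\cap Y')\le f_\lambda(Y)-f_\lambda(Y\cap Y')\le0.\tag{5.4}$$
Taking $Y'$ to minimize $f_{\lambda'}$ proves the first sentence.

Almost everywhere, $\Phi_j^i(\lambda)$ has derivative $\dim Y_j(\lambda)$. So $\Phi_j^i(\lambda)/\lambda$ has derivative $-h_j(Y_j(\lambda))/\lambda^2$. Integrating gives (5.1) and (5.2).

Let $\Phi^L(\lambda)\ge\Phi_j^i(\lambda)$ be the minimum of $f_\lambda$ over subspaces containing $L$. By (5.4), it is attained at some $Y^L(\lambda)\supseteq Y_j(\lambda)+L$. Also $\Phi^L(\lambda)/\lambda\to\dim L$ as $\lambda\to\infty$. The same differentiation gives
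$$\int_{\lambda_0}^\infty h_j(Y_j(\lambda)+L)\frac{d\lambda}{\lambda^2}\ge\int_{\lambda_0}^\infty h_j(Y^L(\lambda))\frac{d\lambda}{\lambda^2}=\frac{\Phi^L(\lambda_0)}{\lambda_0}-\dim L .$$
Subtracting this from (5.2) gives (5.3). ∎

Define
$$g^i(\lambda)=\operatorname{avg}_a\mathbb E_a\Big[J_a\prod_{j\in a}m_j(Y_j^i(\lambda))\Big].$$
The value of the model is $g^d(0)+o(1)$.

### 5.2 The Unrevealed Information

**Lemma 5.2.** For every level $i$ and every $\lambda_0\in(0,1]$,
$$g^d(0)\le g^i(\lambda_0)+\sqrt{2R\,\Phi^i(\lambda_0)}+o(1).$$

*Proof.* For a clause $a$ and $W=\bigoplus_{j\in a}Y_j\subseteq V_a^i$, put $\rho_a(W)=\dim(\mathcal R_a^i\cap W)$ and
$$\Delta_a(W)=\sum_{j\in a}h_j(Y_j)-\mathsf H(z_a\mid J_a,b_a^{<i},W).$$
This is the expected relative entropy of the conditional law of $z_a=(z_j)_{j\in a}$ with respect to the product law with means $m_j(Y_j)$. By Pinsker's and Jensen's inequalities, it suffices to show that $\operatorname{avg}_a\Delta_a\le R\,\Phi^i(\lambda_0)+o(1)$ when $Y_j=Y_j^i(\lambda_0)$.

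Suppose one subspace $Y_j$, which is a minimizer at price $\lambda$, is enlarged to $Y_j^+$. Then $W$ grows to $W^+$. Let $X$ be the sum of $Y_j$ and the projection of $\mathcal R_a^i\cap W^+$ to $V_j^i$. We have
$$\dim X-\dim Y_j=\rho_a(W^+)-\rho_a(W),\qquad \mathcal R_a^i\cap W^+\subseteq W+X .$$
Write $\mathsf I$ for mutual information. The chain rule, freshness, and the fact that conditioning reduces entropy give
$$\begin{aligned}\mathsf I(z_a;Y_j^+\mid J_a,b_a^{<i},W)&\ge\mathsf I(z_a;Y_j^+\mid J_a,b_a^{<i},W+X)\\&\ge\ln2\cdot\dim(Y_j^+/X)-\mathsf H(Y_j^+\mid z_j,b_j^{<i},X)\\&=h_j(X)-h_j(Y_j^+).\end{aligned}$$
Since $Y_j$ is a minimizer at price $\lambda$, it follows that
$$\Delta_a(W)-\Delta_a(W^+)\le h_j(Y_j)-h_j(X)\le\lambda\,[\rho_a(W^+)-\rho_a(W)].\tag{5.5}$$

Now lower the price from $\lambda_0$ to $0$, and let $W_\lambda=\bigoplus_{j\in a}Y_j^i(\lambda)$. There are finitely many jumps, which we perform one vertex at a time. By continuity, the subspace just before a jump is still a minimizer at the price of that jump. Summing (5.5) gives
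$$\Delta_a(W_{\lambda_0})-\Delta_a(V_a^i)\le\int_0^{\lambda_0}\rho_a(W_\lambda)\,d\lambda .$$
By L3 and (5.1), the right side averages to at most $R[\Phi^i(\lambda_0)-\Phi^i(0)]+o(1)$.

Revealing all of level $i$ is the same as revealing the zero subspace at level $i+1$. So we can repeat the argument at each higher level, starting from price $1$. The bounds telescope, and $\Delta_a=0$ once every bit is revealed. ∎

### 5.3 The Revealed Information

Set $\phi=\Lambda(\ln k)^2/k$.

**Lemma 5.3.** If $\lambda_0\in(0,1]$ and $\Phi^i(\lambda_0)=\phi$, then $g^i(\lambda_0)\le(1+9\varepsilon)R+D^{-1/2}+o(1)$.

The idea is that a clause can be appreciably biased only if its relations reveal nearly all its spins. The relations carry enough information to do this for only a fraction $R$ of the clauses.

*Proof.* The hypothesis forces $\phi\le\ln2$, so $k\ge\Lambda$. We drop the superscript $i$ on $Y_j$ and $g$.

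**Step 1: conditioning on the relations.** Let $W=\bigoplus_{j\in a}Y_j(\lambda_0)$, and let $L_{a,j}$ be the projection of $\mathcal R_a^i\cap W$ to $V_j^i$. Then $\dim L_{a,j}\le\rho_a(W)$. Since $\lambda_0\operatorname{avg}_j\dim Y_j(\lambda_0)\le\phi$, property L3 gives
$$\lambda_0\operatorname{avg}_a\rho_a(W)\le R\phi+o(1).\tag{5.6}$$

For $\lambda\ge\lambda_0$ put
$$m_j=m_j(Y_j(\lambda)),\qquad \mu_{a,j}=m_j(Y_j(\lambda)+L_{a,j}).$$
Let $\mathcal G_a$ be the $\sigma$-field generated by $J_a$, $b_a^{<i}$ and the values on $\bigoplus_{j\in a}(Y_j(\lambda)+L_{a,j})$. By freshness, given $\mathcal G_a$, the values on the spaces $Y_j(\lambda_0)$ are independent over $j\in a$, and each is uniform among the consistent choices. Hence
$$g(\lambda_0)=\operatorname{avg}_a\mathbb E_a\Big[J_a\prod_{j\in a}\mu_{a,j}\Big].\tag{5.7}$$

**Step 2: choosing $\lambda$.** Let $\operatorname{kl}(\mu\|m)$ be the relative entropy between spins with means $\mu$ and $m$. Define
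$$h=\operatorname{avg}_jh_j(Y_j(\lambda)),\qquad I=\operatorname{avg}_a\sum_{j\in a}\mathbb E_a\operatorname{kl}(\mu_{a,j}\|m_j).$$
Each summand of $I$ equals $h_j(Y_j(\lambda))-h_j(Y_j(\lambda)+L_{a,j})$.

Draw $\lambda$ with density $\lambda_0/\lambda^2$ on $[\lambda_0,\infty)$. By (5.2), the mean of $h$ is $\phi$. By (5.3) and (5.6), the mean of $I$ is at most $kR\phi+o(1)$. So for large $n$, some $\lambda$ satisfies $I\le kR(h-\varepsilon\phi)/(1-2\varepsilon)$. Fix this $\lambda$. Then
$$kh\ge\varepsilon\Lambda\ln^2k,\qquad I\le\frac{R\,kh}{1-2\varepsilon}.\tag{5.8}$$

**Step 3: the case $R\ge k^{-20}$.** Define
$$\sigma_j=\mathbb E\Big[-\ln\frac{1+z_jm_j}2\ \Big|\ b_j^{<i},Y_j(\lambda_0)\Big].$$
This is a nonnegative function of $b_j$, with $\operatorname{avg}_j\mathbb E\sigma_j=h$. Jensen's inequality gives $\mathbb Ee^{\sigma_j}\le2$. By Step 1,
$$\mathbb E_a[\sigma_j\mid\mathcal G_a]=\operatorname{kl}(\mu_{a,j}\|m_j)+h_2\Big(\frac{1-|\mu_{a,j}|}2\Big).\tag{5.9}$$

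Call a clause *light* if $\sum_{j\in a}\sigma_j<(1-\varepsilon)kh$, and let $p=\operatorname{avg}_a\mathbb P_a[a\text{ is light}]$. We claim that $p\le2\varepsilon R+o(1)$.

For a given $u$, label $j$ by $\min(\sigma_j,2\ln k)$, rounded down to a multiple of $1/k$. There are at most $k^2$ labels. Truncating and rounding lower the mean by at most $2/k^2+1/k<\varepsilon h/4$. By L1 and Chebyshev's inequality, the average label is at least $(1-\varepsilon/2)h$ for all but an $o(1)$ fraction of $u$.

For such $u$, the Chernoff bound and (5.8) show that $k$ independent labels sum to less than $(1-\varepsilon)kh$ with probability at most
$$\exp\Big(-\frac{\varepsilon^2kh}{32\ln k}\Big)\le k^{-\varepsilon^3\Lambda/32}\le k^{-2/\varepsilon-21}.$$
Apply (3.1) with $S$ equal to $(2/\varepsilon)\ln k$ times the indicator of that event. The fraction of light clauses is at most $\varepsilon R+k^{-21}+o(1)$. Since $k^{-21}\le\varepsilon R$, averaging over $u$ proves the claim.

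Let $w_a=\prod_{j\in a}|\mu_{a,j}|$ when this product is at least $k^{-21}$, and $w_a=0$ otherwise. Put $w=\operatorname{avg}_a\mathbb E_aw_a$. By (5.7), $g(\lambda_0)\le w+\varepsilon R$. When $w_a>0$ we have $\sum_j(1-|\mu_{a,j}|)\le21\ln k$, so concavity gives
$$\sum_{j\in a}h_2\Big(\frac{1-|\mu_{a,j}|}2\Big)\le k\,h_2\Big(\frac{11\ln k}k\Big)\le11\ln^2k\le\varepsilon kh .$$
The weight $w_a$ is $\mathcal G_a$-measurable and lies in $[0,1]$. So (5.9) yields
$$I\ge\operatorname{avg}_a\mathbb E_a\Big[w_a\sum_{j\in a}\sigma_j\Big]-\varepsilon kh\,w\ge kh\,\big[(1-2\varepsilon)w-p\big].$$
Comparing with (5.8) gives $w\le R/(1-2\varepsilon)^2+p/(1-2\varepsilon)$. As $\varepsilon\le1/20$, we conclude that $g(\lambda_0)\le(1+9\varepsilon)R+o(1)$.

**Step 4: the case $R<k^{-20}$.** Here we compare $g(\lambda_0)$ with $g(\lambda)$. By (5.8) and concavity of $h_2$,
$$\operatorname{avg}_j\mathbb E(1-|m_j|)\ge30\ln k/k.$$
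Given $u$, label the vertices independently: $\xi_j=\operatorname{sign}(m_j)$ with probability $|m_j|$, and $\xi_j=0$ otherwise. By L1, with probability $1-o(1)$ at least a fraction $29\ln k/k$ of the labels are zero. In that case, $k$ independent labels contain at most one zero with probability at most $k(1-29\ln k/k)^{k-1}\le k^{-20}$.

We apply (3.1) twice, averaging over $u$ and $\xi$ each time. First take $S=tJ_a\prod_j\xi_j$ with $t=k^{10}\sqrt R<1$. Then $\ln\mathbb E_{Q_\xi}e^S\le k^{-20}t^2=R$, so
$$g(\lambda)\le\frac{(1+\ln3)R}{t}+o(1)\le3k^{-10}\sqrt R+o(1).$$
Next let $S$ indicate that the clause has at most one zero label. Given $u$, that event has probability at least $\zeta_a:=\max_{j\in a}\prod_{j'\in a\setminus\{j\}}|m_{j'}|$. Hence
$$\operatorname{avg}_a\mathbb E_a\zeta_a^2\le R\ln3+(e-1)k^{-20}+o(1)\le3k^{-20}+o(1).$$

Let $\Sigma_a=\sum_{j\in a}|\mu_{a,j}-m_j|$. Pinsker's inequality and (5.8) give $\operatorname{avg}_a\mathbb E_a\Sigma_a^2\le2kI\le2k^2R$. Taylor's theorem on $[-1,1]^k$ gives
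$$\Big|\prod_{j\in a}\mu_{a,j}-\prod_{j\in a}m_j\Big|\le\zeta_a\Sigma_a+\tfrac12\Sigma_a^2 .$$
Combine these bounds with (5.7) and Cauchy–Schwarz:
$$g(\lambda_0)\le3k^{-10}\sqrt R+\sqrt6\,k^{-9}\sqrt R+k^2R+o(1)\le7k^{-8}\sqrt R+o(1).$$
This is at most $\sqrt{R/k}+o(1)=D^{-1/2}+o(1)$. ∎

### 5.4 Proof of Proposition 3.5

Note that $\sqrt{2R\phi}=\sqrt{2\Lambda}\,\ln k/\sqrt D$.

Suppose first that $\Phi^1(1)<\phi$. Typicality for the constant labeling shows that $v_a$ is nonconstant on $U$ for all but an $o(1)$ fraction of clauses. At level one and price one, the means $m_j$ are constants. Hence $g^1(1)=o(1)$, and Lemma 5.2 bounds the value by $\sqrt{2R\phi}+o(1)$.

Otherwise, since $\Phi^d(0)=0$, some level satisfies $\Phi^i(0)<\phi\le\Phi^i(1)$. By continuity, $\Phi^i(\lambda_0)=\phi$ for some $\lambda_0\in(0,1]$. Lemmas 5.2 and 5.3 together give the stated bound. ∎

## Appendix A: Dense Random Systems

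*Proof of Theorem 2.7.* By the argument of Section 3.1, it suffices to prove the analogue of Theorem 2.6. We do so with threshold $R+2\varepsilon$.

For fixed $n$, the following hold with probability $1-O_n(2^{-M})$, for all $1\le t\le n$ and all $X\in\mathbb F_2^{N\times t}$.

- **T1.** If $X$ has rank $t$ and $\emptyset\ne\mathcal L\subsetneq\mathbb F_2^t$, then at most a fraction $(Rt+2)/(t-\log_2|\mathcal L|)$ of the rows satisfy $B_aX\in\mathcal L$.
- **T2.** If $y_1,\dots,y_t\in\mathbb F_2^n$ are linearly independent, then at most a fraction $R+2/t$ of the rows satisfy $B_aX=(\partial_{y_s}v_a)_{s\le t}$.

Indeed, for fixed $X$ the rows satisfy these conditions independently, with probabilities $|\mathcal L|2^{-t}$ and $2^{-t}$. Take a union bound over the $2^{Nt}$ matrices and the $2^M$ sets of rows.

Suppose that for every $n$ some pair satisfying T1 and T2 admits a map $x$ of degree at most $d$ with value at least $R+2\varepsilon$ everywhere. Let $i\ge1$ be least such that, along a subsequence, $x$ has degree at most $i$ on affine subspaces $U$ of growing dimension. Put $f_a=v_a+B_ax$. Call row $a$ *biased* if $\mathbb E_{u\in U}(-1)^{f_a(u)}\ge\varepsilon$. At least a fraction $R+\varepsilon$ of the rows are biased.

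If $i=1$, each biased $f_a$ is constant on $U$. This contradicts T2 with $t>2/\varepsilon$.

Now let $i\ge2$. Consider the multilinear map $T(y_1,\dots,y_i)=\partial_{y_1}\cdots\partial_{y_i}x\in\mathbb F_2^N$ on directions of $U$, and put $\delta=\mathbb P[T(y)=0]$. We claim that $\delta\to0$.

For random $y_1,\dots,y_t$, the map $T$ vanishes on all $i$-subsets with probability at least $\delta^{\binom ti}$. This is the positive correlation argument of [Lov19]. Given the other variables, each condition involving $y_1$ confines it to a subspace, and subspaces are positively correlated. So replacing $y_1$ by an independent copy in each condition can only lower the probability. Doing this for every variable gives the bound.

On that event, $x$ has degree at most $i-1$ on the cosets of $\operatorname{span}(y_1,\dots,y_t)$ in $U$. If $\delta$ were bounded below along a subsequence, this would happen with linearly independent directions for every fixed $t$. That contradicts the minimality of $i$, and proves the claim.

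Fix $\ell$ and draw directions $y=(y_{p,s})$ as in Section 4.1. Let $X$ be the $N\times\ell^i$ matrix with columns $T(y_{1,s_1},\dots,y_{i,s_i})$. For nonzero $\gamma\in\mathbb F_2^{\ell^i}$ and uniform $w\in\mathbb F_2^N$, Lemma 4.2(b) and Jensen's inequality give
$$\mathbb P[X\gamma=0]=\mathbb E_w\mathbb E_y(-1)^{w\cdot X\gamma}\le\mathbb E_w\|(w\cdot x)/2\|_i\le\delta^{1/2^i}\to0 .$$
So for large $n$ we can choose $y$ such that $X$ has rank $\ell^i$.

A biased row has $\|f_a/2\|_i\ge\varepsilon$, so $f_a/2$ has bounded rank by Theorem 4.1. Since $i\ge2$, we have $B_aX=\Gamma_y(f_a/2)$. By Lemma 4.2(a), this vector lies in a fixed set $\mathcal L$ with $\log_2|\mathcal L|=O_{i,\varepsilon}(\ell^{i-1})$. Then T1 bounds the fraction of biased rows by $R+O_{i,\varepsilon}(1/\ell)$, a contradiction for large $\ell$. ∎
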